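# How the Rate of Leveraging Depends on the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the minimum of the loss is attained, AdaBoost, Logistic Regression and LS-Boost reduce the excess loss by a factor $1-1/\eta$ per iteration. We determine how large $\eta$ can be on $N$ examples when the hypothesis space is held fixed. For spaces with growth function $O(m^d)$, $d>1$, the worst case is $\ln\eta=(1-\frac1d)N\ln N+O(N)$ for LS-Boost, but $\ln\ln\eta=\frac12(1-\frac1d)N\ln N+O(N)$ for the two classification algorithms. For the latter, $\eta$ is already doubly exponential with decision stumps on three features. The proof extends the Alon–Vũ theorem on ill-conditioned matrices to set systems of polynomial growth. We also characterize the finite spaces that admit a rate independent of the sample.

## 1 Introduction

We study the constant in the linear convergence of AdaBoost [FS97], Logistic Regression [CSS02] and LS-Boost [Fri01]. Rätsch, Mika and Warmuth [RMW01] gave a common analysis of these *leveraging* algorithms. For a $\delta$-optimal base learner and an attained minimum, it bounds the excess loss after $t$ iterations by $(1-1/\eta)^t\epsilon_0$. They remarked that a PAC analysis would need a bound on $\eta$ that is free of the sample size $N$.

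In that setting the hypothesis space is fixed and simple, and only the sample grows. So how does $\eta$ grow with $N$ for such a space? And is the answer the same for the three algorithms?

**Relation to Previous Work** The constant of [RMW01] comes from [LT92]. It involves a Hoffman constant of the data and the curvature of the loss along the run. Later linear rates also use data-dependent quantities, such as a generalized weak learning rate [Tel12] or the minimal cosine angle [LM20].

The closest work is by Mukherjee, Rudin and Schapire [MRS13]. They show that AdaBoost reaches accuracy $\epsilon$ in $C/\epsilon$ iterations, with $C$ depending on the data. They also give a triangular instance, whose minimum is not attained, that requires $\Omega(2^N\ln(1/\epsilon)/\ln N)$ iterations. We borrow their idea of comparing step lengths with the distance the coefficients must travel.

On the matrix side, Alon and Vũ [AV97], building on Håstad [Hås94], showed that the largest entry of the inverse of an $N\times N$ zero-one matrix is $N^{(1/2+o(1))N}$. Their matrices cannot come from a fixed VC class (cf. Lemma 4), so we need a different construction.

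In this paper we consider binary hypothesis spaces with $O(m^d)$ distinct restrictions to any $m$ points. For every real $d>1$ we show that the worst case is

$$
\begin{aligned}
\ln\eta&=\left(1-\tfrac1d\right)N\ln N+O(N)&&\text{for LS-Boost,}\\
\ln\ln\eta&=\tfrac12\left(1-\tfrac1d\right)N\ln N+O(N)&&\text{for AdaBoost and Logistic Regression.}
\end{aligned}
$$

The lower bounds use one hypothesis space for all $N$. They hold from the usual start $f_0=0$ and for every $\delta$-optimal base learner, including the exact one.

Section 2 fixes the notation and Section 3 proves the main result. Section 4 treats decision stumps and finite hypothesis spaces.

## 2 Leveraging and its rate constant

### 2.1 The Three Algorithms

A sample consists of examples $(x_n,y_n)$, $n=1,\dots,N$, with $y_n\in\{\pm1\}$. Inputs may repeat. The hypothesis space $\mathcal H$ is closed under complementation and, except in Theorem 13, its members take values in $\{\pm1\}$. Let $V$ be $\operatorname{lin}(\mathcal H)$ restricted to the sample, and let

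$$
G[f]=\sum_{n=1}^N\ell(y_nf(x_n)).
$$

Here $\ell(m)$ is $e^{-m}$ for AdaBoost, $\ln(1+e^{-m})$ for Logistic Regression (LR), and $\frac12(1-m)^2$ for LS-Boost. The numbers $y_nf(x_n)$ are the *margins*.

A *run* starts at $f_0=0$ and sets $f_{t+1}=f_t+\hat\alpha_t\hat h_t$. The base learner chooses $\hat h_t\in\mathcal H$, and $\hat\alpha_t$ minimizes $G$ in that direction. The *edge* of $u\in V$ at $f_t$ is $-\sum_n\ell'(y_nf_t(x_n))y_nu(x_n)$. We write $\gamma_t$ for the largest edge of a hypothesis and $\Gamma_t=G[f_t]-G[f_{t+1}]$.

Following [RMW01], a run is *$\delta$-optimal* if in each iteration

1. the edge of $\hat h_t$ is at least $\delta\gamma_t$, or
2. $\Gamma_t$ is at least $\delta$ times the largest decrease that one hypothesis can achieve.

### 2.2 The Rate Constant

Call a sample *admissible* if $G$ attains its minimum on $V$, and put $\epsilon_t=G[f_t]-\min G$. The *rate constant* of a run is the least $\eta\ge1$ with $\epsilon_t\le(1-1/\eta)^t\epsilon_0$ for all $t$. Thus, whenever $\epsilon_T>0$,

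$$
\eta\ \ge\ T/\ln(\epsilon_0/\epsilon_T). \tag{1}
$$

A family of functions or sets has *growth exponent* $d$ if, for some $K$, it has at most $Km^d$ distinct restrictions to any $m\ge1$ points. By Sauer's lemma, VC dimension $d$ implies growth exponent $d$. We abbreviate

$$
\Lambda(N)=N^{(1-1/d)N/2}.
$$

A factor $e^{O(N)}$ lies between $e^{-CN}$ and $e^{CN}$ for some constant $C$. Note that $\Lambda(N+O(N/\ln N))=\Lambda(N)e^{O(N)}$.

### 2.3 Preliminaries

Every run stays in the convex set $\mathcal L=\{f\in V: G[f]\le G[0]\}$. For LS-Boost this set is clearly compact. For AdaBoost and LR we have $\ell(m)\ge\max(0,-m)$ and $G[0]\le N$, so

$$
\mathcal L\subseteq\{f\in V: y_nf(x_n)\ge-N\text{ for all }n\}. \tag{2}
$$

On an admissible sample this polyhedron is bounded, because adding a nonzero recession direction to a minimizer would lower $G$. In particular, all line minima exist.

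**Lemma 1.** *Consider a run on an admissible sample.*

1. *If the run is $\delta$-optimal, then $\Gamma_t\ge\delta^2\gamma_t^2/(2N)$.*
2. *If $\sum_n\ell''(y_nf(x_n))\ge w$ for all $f\in\mathcal L$, then $\Gamma_t\ge w\hat\alpha_t^2/2$.*

*Proof.* The second derivative of $G$ along any hypothesis is $\sum_n\ell''(y_nf(x_n))$. On $\mathcal L$ it is at most $N$: for AdaBoost it equals $G[f]$, and otherwise $\ell''\le1$. The segment from $f_t$ to a line minimum lies in $\mathcal L$. Hence a hypothesis with edge $\gamma$ achieves a decrease of at least $\gamma^2/(2N)$. This gives the first claim under either condition. Taylor expansion at $f_{t+1}$ gives the second. □

## 3 Main Result

We first determine how ill-conditioned a set system of given growth exponent can be. We then translate this into bounds on $\eta$.

### 3.1 Ill-Conditioned Set Systems

We use the following published results.

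**Theorem 2 (Packing Lemma [Hau95], [Mat99, Lemma 5.14]).** *Consider a set system on $k$ points with growth at most $Km^d$, where $d>1$. If $j$ of its sets have pairwise symmetric differences of size at least $r$, $1\le r\le k$, then $j\le C(k/r)^d$, with $C=C(K,d)$.*

**Theorem 3 (Sparse Random Matrices).** *Fix $d>1$. Let $M$ be an $n\times(n+1)$ matrix of independent Bernoulli$(n^{-1/d})$ entries, and let $n\to\infty$.*

1. *[NW22, Theorem 1.1] The probability that $M$ maps $\mathbb Z^{n+1}$ onto $\mathbb Z^n$, that is, that its maximal minors have greatest common divisor 1, tends to $\prod_{k\ge2}\zeta(k)^{-1}>0.43$.*
2. *[LT22, Theorem 1.2] With probability tending to 1, the first $n$ columns form a matrix whose smallest singular value is at least $e^{-4\ln^2n}$.*

The upper bound comes from the argument that produces spanning trees of low crossing number (cf. [Mat99]).

**Lemma 4.** *If the columns of a $k\times k$ zero-one matrix have growth at most $Km^d$, then its determinant is at most $C^k\Lambda(k)$ in absolute value, with $C=C(K,d)$.*

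*Proof.* By Theorem 2, among any $j\ge2$ columns there are two that differ in at most $k(C/j)^{1/d}$ places. Replace one of them by their difference and set it aside. Continue with the other $j-1$ columns. The last column has squared length at most $k$. Hadamard's inequality now bounds the squared determinant by $k^kC^{k/d}(k!)^{-1/d}$. □

For the lower bounds we need set systems in which a unit change at one point forces a huge change in one coefficient.

**Definition 5 (Amplifier).** *An amplifier consists of a finite set $X$, a family $\mathcal A$ of subsets with linearly independent indicator functions, a point $v\in X$, a set $W\in\mathcal A$, and a signing $\sigma:X\to\{-1,0,1\}$, such that*

1. *$1_{\{v\}}=\sum_{A\in\mathcal A}c_A1_A$ for some coefficients $c_A$;*
2. *$\sigma(v)=0$, and $\sigma$ sums to zero over $X$ and over every $A\in\mathcal A$.*

*Its* gain *is $D=|c_W|$ and its* size *is $s=|X|+|\sigma^{-1}(0)|$. Its* norm *is the least $R$ with $\|\boldsymbol\alpha\|_1\le R\|\sum_A\alpha_A1_A\|_\infty$ for all $\boldsymbol\alpha$.*

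Clearly $R\ge\max(1,D)$. The signing will supply the labels. It lets us obtain an admissible sample with only one example at most points, which is needed for the sharp exponent.

**Proposition 6.** *For each $d>1$ there is a $K$ such that, for all large even $n$, there is an amplifier with growth at most $Km^d$, size $n+O(n/\ln n)$, and gain and norm both of the form $\Lambda(n)e^{O(n)}$.*

*Proof.* Put $p=n^{-1/d}$ and $q=\lceil n/\ln n\rceil$. Take disjoint sets $P,Q_+,Q_-$ with $n+1$, $q$ and $q$ points, and let $Q=Q_+\cup Q_-$. Fix $\sigma_0:P\to\{\pm1\}$ with sum 1. Draw sets $B_1,\dots,B_n\subseteq P\cup Q$, including each point in each set independently with probability $p$. Let $M$ be the $n\times(n+1)$ matrix with rows $1_{B_j\cap P}$.

*Step 1: a good outcome.* We claim that the following hold together with positive probability.

- (i) The maximal minors of $M$ have greatest common divisor 1.
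- (ii) Every point lies in at most $2np$ sets. For every $j$, we have $|B_j\cap Q_\pm|\ge qp/2$ and $|\sum_{x\in B_j\cap P}\sigma_0(x)|\le qp/4$.
- (iii) For every $m\ge1$ and every set $Y$ of $m$ points, at most $K_0m^d$ of the $B_j$ meet $Y$ in more than $d$ points.
- (iv) $\det(MM^\top)\ge(np/12)^n$.

By Theorem 3 it suffices to show that (ii)–(iv) have probability tending to 1. For (ii) this follows from Chernoff bounds, since $np$ is a positive power of $n$.

For (iii), let $k=\lfloor d\rfloor+1$, $K_0=\max(2e,4d/(k-d))$ and $L=\lceil K_0m^d\rceil$. Only $m^d\le n$ matters, so $mp\le1$. A given $B_j$ has at least $k$ points in $Y$ with probability at most $(mp)^k$. Since $n(mp)^d=m^d$, the probability of failure for a given $m$ is at most

$$
(2n)^m\binom nL(mp)^{kL}\le(2n)^m\left(\tfrac12(mp)^{k-d}\right)^L .
$$

If $m\le n^{1/(2d)}$, then $mp\le n^{-1/(2d)}$, and the last factor is at most $n^{-2m}$ by the choice of $K_0$. For larger $m$ it is at most $2^{-m^d}\le n^{-2m}$, once $n$ is large. Finally, $\sum_{m\ge1}(2/n)^m\to0$.

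For (iv), write $\det(MM^\top)=\prod_j\varrho_j^2$, where $\varrho_j$ is the distance of row $j$ from the span of the earlier rows. Condition on those rows and put $k=n+1-j$. Let $\Pi$ project orthogonally onto a $k$-dimensional space that is orthogonal to them and to the all-ones vector. Then $\varrho_j^2\ge\|\Pi\xi\|_2^2$, where $\xi$ is row $j$ minus its mean.

This quadratic form has mean $kp(1-p)$ and variance at most

$$
p\sum_i\Pi_{ii}^2+2p^2\sum_{i\ne l}\Pi_{il}^2\le2kp .
$$

By Chebyshev's inequality, $\varrho_j^2<kp/4$ has probability at most $32/(kp)$. By Markov's inequality, with probability tending to 1 this happens for at most $n^{1/d}\ln^2n$ rows. For those rows we use $\varrho_j\ge e^{-4\ln^2n}$, which follows from part 2 of Theorem 3. Hence

$$
\det(MM^\top)\ge n!\,(p/4)^ne^{-o(n)}\ge(np/12)^n .
$$

Fix an outcome satisfying (i)–(iv).

*Step 2: the signing.* Let $z\in\mathbb Z^P$ be the vector of signed maximal minors of $M$. Then $Mz=0$, and $\|z\|_2^2=\det(MM^\top)$ by the Cauchy–Binet formula. Let $v\in P$ maximize $|z_v|$.

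Define $\sigma$ on $P$ from $\sigma_0$ by setting $\sigma(v)=0$ and, if necessary, flipping one other sign to make the sum zero. Put $\sigma=\pm1$ on $Q_\pm$. Call a set *balanced* if $\sigma$ sums to zero over it. The sum over $B_j\cap P$ is at most $qp/4+3\le qp/2$ in absolute value. So by (ii) we can delete points of $Q$ from $B_j$ to obtain a balanced set $A_j$.

*Step 3: a short vector $u$ with $z\cdot u=1$.* By (i), some $u\in\mathbb Z^P$ has $z\cdot u=1$. The rows of $M$ span $z^\perp$, so $u=z/\|z\|_2^2+M^\top\xi$ for a real vector $\xi$. Subtracting an integer combination of rows, we may assume $\xi\in[0,1)^n$. Then (ii) gives $-1<u_x<2np+1$, so the integers $u_x$ are nonnegative.

Let $r=\lceil(n+1)(2np+1)/q\rceil=O(n^{1-1/d}\ln n)$. Since $|\sum_{x\in P}\sigma(x)u_x|\le qr$, we can extend $u$ to $Q$ so that all its entries lie in $\{0,\dots,r\}$ and $\sum_x\sigma(x)u_x=0$.

*Step 4: cutting $u$ into sets.* Give the points with $\sigma(x)=1$ consecutive disjoint intervals of integers, of lengths $u_x$, starting at 0. Do the same for the points with $\sigma(x)=-1$. Give $v$ any interval of length $u_v$. For $i\in\mathbb Z/r\mathbb Z$, let $U_i$ consist of the points whose interval contains an integer congruent to $i$.

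Then $\sum_i1_{U_i}=u$, because $u_x\le r$. Each $U_i$ is balanced, because the intervals of either sign tile the same initial segment of the integers. The $U_i$ have at most $2m$ restrictions to any $m$ points, because $m$ arcs cut a circle into at most $2m$ pieces.

Add a set $W=\{w_i\}$ of $r$ new points with $\sigma=0$, and let $X=P\cup Q\cup W$. The family $\mathcal A$ consists of

- the $n$ sets $A_j$;
- the $2q-1$ edges of a path through $Q$ that alternates between $Q_+$ and $Q_-$;
- the $r$ sets $U_i\cup\{w_i\}$;
- the set $W$.

These are $|X|-1$ balanced sets.

*Step 5: verification.* Suppose $g=\sum_A\alpha_A1_A$ vanishes on $W$. Then every $U_i\cup\{w_i\}$ has coefficient $-\alpha_W$. So $g|_P=M^\top(\alpha_{A_j})_j-\alpha_Wu|_P$, and therefore

$$
z\cdot g|_P=-\alpha_W. \tag{3}
$$

If $g=0$, we get $\alpha_W=0$. Then all $\alpha_{A_j}$ vanish, since $M$ has full row rank, and so do the coefficients of the path edges. Thus the indicators are independent and form a basis of $\sigma^\perp$, which contains $1_{\{v\}}$. By (3) and (iv),

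$$
D=|z_v|\ge(np/12)^{n/2}/\sqrt{n+1}=\Lambda(n)e^{O(n)}.
$$

On $m$ points the $A_j$ have at most $(d+1)m^d$ restrictions of size at most $d$. They have at most $K_0m^d$ others, by (iii) and $A_j\subseteq B_j$. The remaining sets contribute $O(m)$ restrictions. This proves the growth bound.

The size is $n+2+2q+2r=n+O(n/\ln n)$. Finally, Cramer's rule on a maximal nonsingular submatrix and Lemma 4 give $D\le R\le|X|^2C^{|X|}\Lambda(|X|)=\Lambda(n)e^{O(n)}$. □

This already yields the counterpart of [AV97] for polynomial growth.

**Corollary 7.** *Fix $d>1$ and a sufficiently large $K$. Among invertible $N\times N$ zero-one matrices whose columns have growth at most $Km^d$, the largest absolute value of an entry of the inverse is $N^{(1-1/d)N/2}e^{O(N)}$.*

*Proof.* The upper bound follows from Lemma 4 and Cramer's rule. For the lower bound, delete $Q$ and the path edges from the construction. By Step 5, the remaining incidence matrix, of order $n+1+r$, is invertible, and its inverse has the entry $-z_v$. Take the largest even $n$ for which this order is at most $N$, and pad with an identity block. □

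### 3.2 Leveraging and Amplifiers

We begin with the upper bound.

**Proposition 8.** *Let the sample be admissible. Suppose $V$ is spanned by zero-one vectors, each an average of two hypotheses, and that all minors of the matrix they form are at most $\Delta$ in absolute value. Then every $\delta$-optimal run satisfies $\epsilon_{t+1}\le(1-1/\bar\eta)\epsilon_t$, where*

$$
\bar\eta=4N^5\Delta^2/\delta^2\ \text{ for LS-Boost},\qquad
\bar\eta=16N^5\Delta^2e^{N^2\Delta}/\delta^2\ \text{ for AdaBoost and LR}.
$$

*Proof.* Choose a basis of $V$ among these vectors. Let $f^*$ be the minimizer and $u=f^*-f_t$. By Cramer's rule, the coefficients of $u$ have $\ell_1$-norm at most $N^2\Delta\|u\|_\infty$. Each basis vector has absolute edge at most $\gamma_t$. Convexity therefore gives $\epsilon_t\le\gamma_tN^2\Delta\|u\|_\infty$.

If $\ell''\ge\lambda$ at all margins occurring in $\mathcal L$, then $\epsilon_t\ge\lambda\|u\|_\infty^2/2$. Together with Lemma 1, this yields

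$$
\Gamma_t\ge\frac{\delta^2\lambda}{4N^5\Delta^2}\,\epsilon_t .
$$

For LS-Boost take $\lambda=1$. Otherwise consider a vertex $f$ of the polytope in (2). It has $|f(x_n)|=N$ on $\dim V$ independent rows of the basis matrix. Every other row is a combination of these with coefficients at most $\Delta$ in absolute value. Hence $\|f\|_\infty\le N^2\Delta$ at every vertex, and so on all of $\mathcal L$. We may therefore take $\lambda=\frac14e^{-N^2\Delta}$. □

To show that the second exponential is real, we combine two amplifiers. The first produces two examples with huge optimal margins, so that balancing these margins has almost no effect on the loss. The second keeps the run from balancing them early, while its steps are still long.

Take amplifiers $(X,\mathcal A,v,W,\sigma)$ and $(X',\mathcal A',b,W',\sigma')$ on disjoint sets. Primes mark the quantities of the second. Their *join* is a set system on $Z=X\cup X'\cup\{o,a\}$, with two new points $o$ and $a$. It consists of $\mathcal A\cup\mathcal A'$, with $a$ added to $W$ and to each member of $\mathcal A'$ that contains $b$. The point $o$ lies in no set.

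The constant 1 and the indicators of the join are linearly independent. For $f=\alpha_0+\sum_A\alpha_A1_A$ and $\rho=R+R'$ we have $f(o)=\alpha_0$ and

$$
f(a)-f(b)=\alpha_W,\qquad\|\boldsymbol\alpha\|_1\le3\rho\max_{x\ne a}|f(x)|. \tag{4}
$$

We say that $\mathcal H$ *represents* the join if two conditions hold on $Z$. Every hypothesis is such a combination with coefficients in $[-2,2]$, and each of the functions $1$ and $1_A$ is an average of two hypotheses.

The *sample of the join* consists of the following examples, where $y^*=\operatorname{sign}c_W$:

- one at $a$ with label $y^*$, and one at $b$ with label $-y^*$;
- three at $v$, with labels $+1,+1,-1$;
- one at each point of nonzero sign, labeled by that sign;
- two at every other point, with opposite labels.

It has $N=s+s'+3$ examples.

**Proposition 9.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal H$ represent the join of two amplifiers, and let $D\ge C_0$.*

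1. *For AdaBoost and LR the sample of the join is admissible. If*
$$
DD'\ge C_0\,\rho\sqrt N/\delta, \tag{5}
$$
*then every $\delta$-optimal run has $\epsilon_t\ge e^{-D}$ for all $t\le e^{D/60}$, and $\ln\eta\ge D/100$.*
2. *For LS-Boost on the examples at $X\cup\{o\}$, every run has $\eta\ge\lfloor D^2/144\rfloor/\ln(48R^2/D^2)$.*

*Proof.* Let $\theta$ minimize $2\ell(\theta)+\ell(-\theta)$. It equals $\frac12\ln2$ for AdaBoost, $\ln2$ for LR, and $\frac13$ for LS-Boost. Below, $C$ denotes absolute constants that do not depend on $C_0$.

*Part 1.* Put $\mu=\theta D$, so that $D/3\le\mu\le D$. Write $m_a,m_b$ for the margins at $a$ and $b$, and call all other examples the *core*. By (4), $m_a+m_b=y^*\alpha_W$. For real $\beta$ define

$$
g_\beta=\theta\sum_{A\in\mathcal A}c_A1_A-y^*\beta\sum_{A\in\mathcal A'}c'_A1_A\ \in V.
$$

On the core, $g_\beta$ equals $\theta1_{\{v\}}$. It has $m_b=\beta$ and $m_a=\mu-\beta$.

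*The level set.* At $g_\beta$ the core loss has derivative zero in every direction of $V$. Indeed, oppositely labeled pairs cancel, the examples at $v$ cancel by the choice of $\theta$, and the single examples cancel by condition 2 of Definition 5. Let $E(f)$ be $G[f]$ minus the core loss of $g_0$. Then

$$
E(f)=\ell(m_a)+\ell(m_b)+\sum_{n\in\text{core}}\bigl[\ell(m_n)-\ell(m_n^\circ)-\ell'(m_n^\circ)(m_n-m_n^\circ)\bigr],
$$

where $m_n$ are the margins of $f$ and $m^\circ_n\in\{0,\pm\theta\}$ those of $g_0$.

Each bracket is at least $\min(x^2,x)/C$ with $x=|m_n-m_n^\circ|$. Moreover, $0<E\le E(0)\le5$ on $\mathcal L$. So for $f\in\mathcal L$ we have $|f-g_0|\le C\sqrt{E(f)}$ on the core. This has three consequences.

First, $\alpha_W$ is bounded on $\mathcal L$, since it is determined by the values on $X\cup\{o\}$. Thus $m_a+m_b$ is bounded, and both terms are bounded below. Hence $\mathcal L$ is compact and the sample is admissible.

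Second, the margins at $o$ are bounded by an absolute constant, so Lemma 1 gives

$$
|\hat\alpha_t|\le C\sqrt{\Gamma_t}. \tag{6}
$$

Third, let $E_t=E(f_t)$ and $\beta_t=m_b(f_t)$. The function $f_t-g_{\beta_t}$ vanishes at $b$, so by (4)

$$
\text{the coefficients of }f_t-g_{\beta_t}\text{ have }\ell_1\text{-norm at most }C\rho\sqrt{E_t}. \tag{7}
$$

*Measuring progress.* Define the linear functional $\tau(f)=-y^*\alpha_{W'}/c'_{W'}$. It satisfies $\tau(g_\beta)=\beta$, and iteration $t$ changes it by at most $2|\hat\alpha_t|/D'$. For large $C_0$, (5)–(7) imply

$$
|\tau(f_t)-\beta_t|\le\mu/100,\qquad|\tau(f_{t+1})-\tau(f_t)|\le\mu/100 .
$$

Let $T\le\infty$ be the first time with $\tau(f_T)\ge\mu/4$. For $t<T$ we have $\beta_t\le\mu/3$. Both losses satisfy $\frac12e^{-m}\le\ell(m)\le e^{-m}$ for $m\ge0$. Therefore

$$
\epsilon_t\ge E_t-E(g_{\mu/2})\ge\tfrac12e^{-\mu/3}-2e^{-\mu/2}\ge e^{-D}\qquad(t<T). \tag{8}
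$$

We now show $T>e^{\mu/20}$. Suppose $T$ is finite, and let $t_0$ be least such that $\tau(f_t)\ge\mu/8$ for all $t_0\le t\le T$. The iterations $t_0,\dots,T-1$ raise $\tau$ by at least $\mu/10$ in total. In each of them $\beta_t\in[\mu/10,\mu/3]$, and so $E(g_{\beta_t})\le2e^{-\mu/10}$. Call such an iteration *early* if $E_t\ge4e^{-\mu/10}$, and *late* otherwise.

*Early iterations.* We use the finite-length argument of Łojasiewicz. Convexity and (7) give

$$
E_t/2\le G[f_t]-G[g_{\beta_t}]\le C\gamma_t\rho\sqrt{E_t}.
$$

By Lemma 1, it follows that $\sqrt{\Gamma_t}\ge\delta\sqrt{E_t}/(C\rho\sqrt N)$. Since $\Gamma_t=E_t-E_{t+1}$, (6) yields

$$
|\hat\alpha_t|\le\frac{C\,\Gamma_t}{\sqrt{\Gamma_t}}\le\frac{C\rho\sqrt N}{\delta}\left(\sqrt{E_t}-\sqrt{E_{t+1}}\right).
$$

The sequence $E_t$ is nonincreasing and at most 5. So all early iterations together change $\tau$ by at most $C\rho\sqrt N/(\delta D')$. By (5) this is at most $\mu/20$ for large $C_0$.

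*Late iterations.* These must raise $\tau$ by at least $\mu/20$. In each of them $\Gamma_t\le E_t<4e^{-\mu/10}$, so by (6) each changes $\tau$ by at most $Ce^{-\mu/20}/D'$. Their number is thus at least $\mu D'e^{\mu/20}/C>e^{\mu/20}\ge e^{D/60}$.

Together with (8) this proves the bound on $\epsilon_t$. Since $\epsilon_0\le5$, (1) gives $\eta\ge\lfloor e^{D/60}\rfloor/(D+2)\ge e^{D/100}$.

*Part 2.* The same cancellation shows that the minimizer is $f^*=\frac131_{\{v\}}$. It has $|\alpha_W(f^*)|=D/3$, and $\epsilon_0=\frac16$. Lemma 1 gives $\sum_t\hat\alpha_t^2\le1$. So for $T=\lfloor D^2/144\rfloor$,

$$
|\alpha_W(f_T)|\le2\sum_{t<T}|\hat\alpha_t|\le2\sqrt T\le D/6 .
$$

Hence $D/6\le2R\|f_T-f^*\|_\infty\le2R\sqrt{2\epsilon_T}$, with the norm taken over $X\cup\{o\}$. This gives $\epsilon_0/\epsilon_T\le48R^2/D^2$, and (1) finishes the proof. □

We can now prove the main theorem.

**Theorem 10.** *Fix $d>1$ and $\delta\in(0,1]$.*

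1. *For every $\mathcal H$ with growth exponent $d$ there is a $C$ such that every $\delta$-optimal run on an admissible sample of at most $N$ examples has*
$$
\eta\le C^N\Lambda(N)^2\ \text{ for LS-Boost},\qquad\ln\eta\le C^N\Lambda(N)\ \text{ for AdaBoost and LR}.
$$
2. *There are a space $\mathcal H_d$ with growth exponent $d$ and a constant $c>0$ with the following property. For each of the three algorithms and all large $N$, there is an admissible sample of at most $N$ examples on which every $\delta$-optimal run has*
$$
\eta\ge c^N\Lambda(N)^2\ \text{ for LS-Boost},\qquad\ln\eta\ge c^N\Lambda(N)\ \text{ for AdaBoost and LR}.
$$

*Proof.* For part 1, multiply all hypotheses and labels by one fixed hypothesis. This changes neither the margins nor the growth, so we may assume $1\in\mathcal H$. The zero-one vectors $(1+h)/2$ then span $V$. Apply Lemma 4 and Proposition 8.

For part 2, join the amplifiers of Proposition 6 with parameters $n$ and $n'$, where $n'$ is the least even integer above $C_1n/\ln n$. Then

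$$
\ln D'=\left(\tfrac12(1-\tfrac1d)C_1+o(1)\right)n .
$$

Since $R/D=e^{O(n)}$, we can fix $C_1$ so that $D'\ge e^nR/D$ for large $n$. Also $R'/D'=e^{O(n')}\le e^{-n}D$ for large $n$. Hence $DD'\ge e^n\max(R,R')$, and (5) holds for large $n$.

The sample of this join has $n+O(n/\ln n)$ examples. Given $N$, we can therefore choose $n=N-O(N/\ln N)$ so that it has at most $N$ examples. Then $D=\Lambda(N)e^{O(N)}$, and Proposition 9 gives both bounds for any space that represents the join.

To obtain one space for all $N$, place the joins for all large even $n$ on disjoint domains. Let $\mathcal H_d$ consist of $\pm1$ and the functions $\pm(1-2\cdot1_A)$, with $A$ ranging over the sets of all the joins. This space represents each join. The joins have growth $O(m^d)$ uniformly in $n$, and $\sum_im_i^d\le(\sum_im_i)^d$. So $\mathcal H_d$ has growth exponent $d$. □

**Remark 11.** *Allowing a singly exponential prefactor or burn-in time in the definition of $\eta$ does not remove the second exponential, because $\epsilon_t\ge e^{-D}$ persists for $e^{D/60}$ iterations. The stall does occur at a very small excess loss. The theorem therefore limits bounds of the form $\eta\ln(1/\epsilon)$, and is compatible with much smaller constants in bounds of the form $C/\epsilon$.*

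## 4 Stumps and finite hypothesis spaces

The space $\mathcal H_d$ was built for the purpose, but the second exponential also occurs for a standard base learner. A *decision stump* on $\mathbb R^k$ predicts one label if $x_i>c$ and the other label otherwise.

**Corollary 12.** *Fix $\delta$ and $k$, and consider $\delta$-optimal runs of AdaBoost or LR with decision stumps on $\mathbb R^k$, on admissible samples of at most $N$ examples.*

1. *For $k\le2$ we always have $\ln\eta=O(N^2)$. For every $k$ we have $\ln\eta=O(N^2k^{N/2})$.*
2. *For $k\ge3$ and all large $N$, there is a sample on which every such run has $\ln\eta\ge2^{N/12}/300$.*

*Proof.* On a finite sample, the indicators of the sets $\{x_i=c\}$ span $V$, and each is an average of two stumps. Their matrix has $k$ ones per row, so $\Delta\le k^{N/2}$ by Hadamard's inequality. For $k=2$ it is the incidence matrix of a bipartite multigraph, so $\Delta=1$. Proposition 8 gives part 1.

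For part 2 we use a doubling chain, a sparse relative of the triangular example in [MRS13]. Take sets $A_0,\dots,A_r$, $B_1,\dots,B_r$ and $C_1,\dots,C_r$. The point $v$ lies only in $A_0$. For each $i\ge1$ there are three more points, lying exactly in

$$
\{A_{i-1},B_i\},\qquad\{A_{i-1},C_i\},\qquad\{A_i,B_i,C_i\}.
$$

The incidence matrix is triangular with unit diagonal. In the expansion of a function $f$ we have $\alpha_{A_0}=f(v)$, and $\alpha_{A_i}-2\alpha_{A_{i-1}}$ is a signed sum of the values of $f$ at the three points of level $i$. With $W=A_r$ and $\sigma=0$, this is an amplifier of gain $2^r$, norm $O(2^r)$ and size $6r+2$.

Join two copies. Color the $A$-, $B$- and $C$-sets with $1,2,3$ in the first copy and with $2,1,3$ in the second. Sets of equal color are then disjoint, also after $a$ is added. Number the sets of each color by positive integers. Let the $i$-th feature of a point be the number of the set of color $i$ containing it, or 0 if there is none. Any further features are 0.

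On these points every stump is $\pm(1-2\sum_A1_A)$, with the sum taken over some sets of one color. Hence the stumps represent the join. Condition (5) holds for large $r$, and the sample has $12r+7$ examples. Apply Proposition 9 with $r=\lfloor(N-7)/12\rfloor$. □

We finally return to the remark in [RMW01] and ask when $\eta$ can be independent of the sample. Let $\mathcal H$ now be a finite set of real-valued functions whose span has dimension $r$. A nonzero function in the span is *elementary* if its support is minimal under inclusion among such functions.

Part 1 below is the augmentation argument from separable convex programming [MSW04, HOW11]. Part 2 shows that its hypothesis is necessary.

**Theorem 13.** *For each of the three losses the following holds.*

1. *If $\mathcal H$ contains a nonzero multiple of every elementary function, then $\eta\le r/\delta$ on every admissible sample, for every run that satisfies condition 2 of Section 2.1 throughout.*
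2. *Otherwise there is a $c>0$ such that, for all large $N$, some admissible sample of at most $N$ examples forces $\eta\ge cN$ for every run.*

*Proof.* For part 1, enlarge the set of inputs to a finite set on which restriction is injective on $\operatorname{lin}(\mathcal H)$. By [Roc69], on this set $f^*-f_t$ is a sum of at most $r$ vectors $e_i$ of minimal support, no two of which have opposite signs at any point. Each $e_i$ is determined up to scale by its zeros, so it is elementary on the whole domain.

For a convex $\varphi$ and numbers $a_i$ of a common sign,

$$
\sum_i\bigl(\varphi(x+a_i)-\varphi(x)\bigr)\le\varphi\Bigl(x+\sum_ia_i\Bigr)-\varphi(x).
$$

Summing over the examples gives $\sum_i(G[f_t+e_i]-G[f_t])\le-\epsilon_t$. So some hypothesis achieves a decrease of at least $\epsilon_t/r$.

For part 2, let $e$ be elementary with no nonzero multiple in $\mathcal H$. Then $r\ge2$. By minimality of its support, $e$ has zeros $x_2,\dots,x_r$ such that only the multiples of $e$ vanish at all of them. Pick $x_1$ with $e(x_1)\ne0$. Put the labels $+1,+1,-1$ at $x_1$, and $L$ pairs of opposite labels at each other point.

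The minimizer equals $\theta$ at $x_1$ and 0 at the other points. We have $\epsilon_0\le3$, and all margins in $\mathcal L$ are bounded independently of $L$. Every nonzero hypothesis is nonzero at one of $x_2,\dots,x_r$, so the second derivative of $G$ along it is $\Omega(L)$ on $\mathcal L$.

As in Lemma 1, this gives $\sum_t\hat\alpha_t^2=O(1/L)$, ignoring steps with a zero hypothesis. Thus $|f_T(x_1)|=O(\sqrt{T/L})$. For some $T=\Omega(L)$ we still have $f_T(x_1)\le\theta/2$, and hence $\epsilon_T=\Omega(1)$. Now apply (1) with $L$ proportional to $N$. □

A space of $\pm1$-valued hypotheses with $r\ge2$ always falls under part 2. If $h'\ne\pm h$, then $h+h'$ is nonzero and has smaller support than $h$, so no hypothesis is elementary.

## 5 Conclusion

We determined the worst-case rate constant of leveraging for every growth exponent $d>1$. It is governed by the largest entry $\Lambda(N)e^{O(N)}$ of the inverse of an incidence matrix. This quantity enters $\eta$ quadratically for LS-Boost and exponentially for AdaBoost and Logistic Regression. For decision stumps, doubly exponential behavior begins at exactly three features.

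Our upper bounds apply to spaces of VC dimension $d$, but the VC dimension of $\mathcal H_d$, while finite, may exceed $d$. We do not know whether the exponent $1-1/d$ is attained at VC dimension exactly $d$. We have also not treated the $\ell_1$-regularized algorithm of [RMW01], whose penalty limits the size of the margins.

## References

[AV97] N. Alon and V.H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A*, 79, 1997.

[CSS02] M. Collins, R.E. Schapire, and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 48, 2002.

[Fri01] J.H. Friedman. Greedy function approximation: a gradient boosting machine. *Ann. Statist.*, 29, 2001.

[FS97] Y. Freund and R.E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.*, 55, 1997.

[Hås94] J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 7, 1994.

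[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 69, 1995.

[HOW11] R. Hemmecke, S. Onn, and R. Weismantel. A polynomial oracle-time algorithm for convex integer minimization. *Math. Program.*, 126, 2011.

[LM20] H. Lu and R. Mazumder. Randomized gradient boosting machine. *SIAM J. Optim.*, 30, 2020.

[LT22] A.E. Litvak and K.E. Tikhomirov. Singularity of sparse Bernoulli matrices. *Duke Math. J.*, 171, 2022. arXiv:2004.03131.

[LT92] Z.-Q. Luo and P. Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. *J. Optim. Theory Appl.*, 72, 1992.

[Mat99] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[MRS13] I. Mukherjee, C. Rudin, and R.E. Schapire. The rate of convergence of AdaBoost. *JMLR*, 14, 2013. arXiv:1106.6024.

[MSW04] K. Murota, H. Saito, and R. Weismantel. Optimality criterion for a class of nonlinear integer programs. *Oper. Res. Lett.*, 32, 2004.

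[NW22] H.H. Nguyen and M.M. Wood. Random integral matrices: universality of surjectivity and the cokernel. *Invent. Math.*, 228, 2022. arXiv:1806.00596.

[RMW01] G. Rätsch, S. Mika, and M.K. Warmuth. On the convergence of leveraging. NeuroCOLT2 Technical Report NC2-TR-2001-098, 2001.

[Roc69] R.T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and its Applications*. University of North Carolina Press, 1969.

[Tel12] M. Telgarsky. A primal-dual convergence analysis of boosting. *JMLR*, 13, 2012.
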